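# What Does It Cost to Dispense with Anchor Points in Label-Noise Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent learning from noisy labels rests on the *noise transition matrix*, which is usually read off at *anchor points* (instances whose class is certain). Xia et al. proposed to learn the matrix jointly with a softmax network instead. They left open whether noisy labels determine the matrix in that model, and how many labels are needed. In this paper, we answer both questions under nondegeneracy conditions that allow every instance to be ambiguous. The matrix is identifiable for all networks built from arithmetic, square roots, exponentials and comparisons, including transformers. For ReLU networks of width $w$ and depth $L$ with at least three classes, the minimax sample complexity of learning the matrix, or the Bayes classifier, to accuracy $\varepsilon$ is $w^{(4+o(1))L}/\varepsilon^2$, up to a factor $\log(1/\varepsilon)$. The upper bound comes from *local revision*, a polynomial-time method that extracts the matrix from an estimate of the noisy posterior near a single instance. The cost becomes polynomial when the biases are randomly perturbed. In contrast, it is at least doubly exponential in depth for sigmoid networks, and infinite for softplus networks.

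## 1 Introduction

Learning from noisy labels has been studied since [1]. When the noise depends only on the class, it is described by a transition matrix $T$, and knowing $T$ suffices to learn the optimal classifier for clean data [16, 18, 19]. The difficulty is that $T$ must itself be learned from noisy data.

Existing guarantees for this step fall into two categories. Those in the first require *special data*: anchor points [16, 19, 21], posteriors that reach every facet of the probability simplex [15], or several conditionally independent views of the same clean label [17, 27]. Those in the second require a *special model*, in which the clean logits are linear in known features [12, 26].

Neither category covers a deep network with a trainable transition layer [8] on ambiguous data. Xia et al. [24] asked whether anchor points are indispensable there. Their $T$-Revision method improved the estimate of $T$ even after the most confident instances had been deleted. Their theorem, however, bounds a generalization gap and does not concern the error in $T$. There is also a reason for doubt: a network is a universal approximator, so it might absorb any error in $T$.

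We show that a finite network of standard type cannot absorb such an error exactly, and we determine how nearly a ReLU network can do so. Specifically:

- $T$ is identifiable from one noisy label per instance, whatever the size of the network. This holds even for a class of instance-dependent matrices (Theorem 1).
- A polynomial-time method converts any accurate estimate of the noisy posterior into an estimate of $T$ (Theorem 2).
- For ReLU networks, $w^{(4+o(1))L}/\varepsilon^2$ examples are necessary and, up to a logarithm, sufficient (Theorem 3). This is the main result. With labels at anchor points polynomially many examples suffice, so anchor points save a factor exponential in depth.
- The cost is polynomial for randomly perturbed ReLU networks, and much larger for some smooth activations (Corollary 1 and Theorem 4).

Section 2 reviews anchor points and their substitutes. Section 3 presents the results on identifiability, estimation and sample complexity. Section 4 compares network classes, and Section 5 concludes. All proofs are in the appendices.

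## 2 Label-Noise Learning with Anchor Points

**Preliminaries** Let $X\in\mathbb R^d$ be the instance, and let $Y,\bar Y\in\{1,\dots,C\}$ be its clean and noisy labels. We observe $n$ independent copies of $(X,\bar Y)$. The clean and noisy class posteriors are the vectors $g(x)$ and $p(x)$. As in [24],
$$g(x)=\operatorname{softmax}(h(x)),\qquad p(x)=T^\top g(x),\qquad T_{ij}=P(\bar Y=j\mid Y=i),$$
where $h$ is a neural network. A *model* consists of $T$, $h$ and the law of $X$. The excess risk $\mathcal E(f)$ of a classifier is $P(f(X)\ne Y)$ minus the Bayes error. Norms are Euclidean or spectral, $\sigma_k$ is the $k$-th largest singular value, and $A^+$ is the pseudoinverse. Depth counts hidden layers.

**Anchor points** If $g(x)=e_i$, then $p(x)$ is the $i$-th row of $T$. Hence $O(C/\varepsilon^2)$ noisy labels at anchor points of each class give $T$ to accuracy $\varepsilon$. De Juan et al. [7] recently obtained finite-sample bounds that do not need the anchor points to be located in advance. Those bounds contain a bias term that does not vanish when anchor points are absent.

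**Substitutes for anchor points** Volume minimization identifies $T$ when the clean posteriors are *sufficiently scattered* [15], and it is stable under a strengthening of that condition [3]. This still requires each class to have probability zero somewhere. Other work uses neighbors that share a clean label [27], or repeated labels and conditionally independent features [17]. At a single unrestricted instance, three noisy labels are needed [17].

**Parametric models** That a known link function can identify misclassification rates is an idea of Hausman et al. [12]; see also [6]. The closest earlier result is due to Zhang, Tian and Li [26]. They prove identifiability and asymptotic normality for several classes when the logits are linear in a *known* feature map, and compute a local optimum by EM. Here the features are unknown and deep, and the bounds are nonasymptotic. Hastie and Fithian [11] warned, in a related problem, that identification through functional form is fragile. Our lower bounds measure this fragility.

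## 3 Label-Noise Learning without Anchor Points

### 3.1 Motivation

Suppose class 2 flips to class 1 with probability $t$. To explain the same data without any noise, a network would need the logit
$$\log\big(e^{h_1(x)}+t\,e^{h_2(x)}\big).$$
Thus *absorbing label noise requires computing a logarithm*. We show that $T$ is identifiable when the architecture has no way to do this exactly. The number of examples needed then reflects how accurately it can be done.

### 3.2 Identifiability

A *log-free network* is a finite circuit on $\mathbb R^d$ with real constants and the following gates: addition, multiplication, division by a nonzero value, square root of a positive value, $\exp$, and "$b$ if $a>0$, else $c$". This covers ReLU, sigmoid, tanh, SiLU, the tanh form of GELU, max-pooling, layer normalization and attention.

In the next theorem the transition matrix may depend on the instance, provided it is computed without $\exp$ gates. It may be constant, or the row-normalized nonnegative output of a ReLU network.

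**Theorem 1.** *Let $C\ge2$. Let $h,h'$ be log-free networks with softmax outputs $g,g'$. Let $T(x),T'(x)$ be row-stochastic matrices computed by log-free networks without $\exp$ gates. Suppose that $T^\top g=T'^\top g'$ on a measurable set $E$. Then, for Lebesgue-almost every $x\in E$ at which $T(x)$ is invertible and $\nabla h_1(x),\dots,\nabla h_C(x)$ are distinct, there is a permutation matrix $\Pi$ with*
$$T'(x)=\Pi T(x),\qquad g'(x)=\Pi g(x).$$

The proof is in Appendix A. If, as usual, each diagonal entry of both matrices is the strict maximum of its row, then $\Pi=I$. The two networks may have different architectures, and the competitor $h'$ may be arbitrarily large. For constant $T$, any set of positive volume on which the gradients are distinct determines the whole matrix. Some condition on the gradients is needed: if $h_1-h_2$ is constant, the first two rows of $T$ enter $p$ only through one fixed mixture.

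### 3.3 Implementation and the local revision method

From now on, $T$ is constant and $C\ge3$. For $\kappa\ge\max(C,d)$, call a model *$\kappa$-regular* if:

- **(R1)** $X$ has a density, and $\mathrm{TV}(X,X+u)\le\kappa\|u\|$ for all $u\in\mathbb R^d$.
- **(R2)** $\|\nabla h(X)\|\le\kappa$ almost surely.
- **(R3)** With probability at least $1/\kappa$, $\sigma_{C-1}(\nabla g(X))\ge1/\kappa$.
- **(R4)** $\|T^{-1}\|\le\kappa$, and $T_{ii}\ge T_{ij}+1/\kappa$ for $j\neq i$.

Here TV is the total variation distance between laws. Condition (R1) holds for the unit cube, and for any distribution after adding $N(0,\kappa^{-2}I)$ noise. Condition (R3) asks that the posterior can move in every direction of the simplex at a small fraction of instances. None of the conditions requires a confident instance or a class of probability near zero.

For a step size $\rho$, let $U_\rho$ consist of $0$, the vectors $\rho e_a$, and the vectors $\rho(e_a+e_b)$, for $1\le a,b\le d$. Call $x$ *flat* if
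$$h(x+u)=h(x)+\nabla h(x)u\quad\text{for all }u\in U_\rho .$$
Call the model *$\rho$-flat* if $X$ is flat with probability at least $1-1/(250\kappa)$. Every regular ReLU model is $\rho$-flat for small $\rho$ (Lemma 3).

At a flat point, a step $u$ multiplies $p(x)$ by $T^\top\operatorname{diag}(e^{\nabla h(x)u})T^{-\top}$ and then renormalizes it. The eigenvectors of this matrix are the rows of $T$. Exploiting such a shift structure is the idea behind ESPRIT [20] and simultaneous diagonalization [14]. The obstacle here is that the normalizing constants are unobserved. We represent them by a slack variable $F\in\mathbb R^{d\times d}$, and show that for $C\ge3$ it solves a contracting fixed-point equation.

Given an estimate $\hat p$ and a point $x$, put $p_0=\hat p(x)$, $p_a=\hat p(x+\rho e_a)$ and $p_{ab}=\hat p(x+\rho e_a+\rho e_b)$. Define
$$D_a=\frac{p_a-p_0}{\rho},\qquad D_{ab}=\frac{p_{ab}-p_a-p_b+p_0}{\rho^2},\qquad D=[D_1,\dots,D_d].$$
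For a slack variable $F$, define
$$\gamma_{ab}=D_{ab}+F_{ab}(p_{ab}-p_0),\qquad N_a=[\gamma_{a1},\dots,\gamma_{ad}]\,D^+,$$
$$\Phi(F)_{ab}=\frac1{C-2}\Big(\operatorname{tr}(N_aN_b)-\sum_{k=1}^d(D^+\gamma_{ab})_k\operatorname{tr}N_k\Big),$$
$$M_a(F)=\big[D_a,\ D_{a1}+F_{a1}p_{a1},\ \dots,\ D_{ad}+F_{ad}p_{ad}\big]\,[p_0,D]^+ .$$

> **Algorithm 1: Local revision**
>
> **Input:** an estimate $\hat p$; parameters $\rho,\delta$; $\lceil4\kappa\rceil$ fresh unlabeled instances.
>
> **Stage 1: Learn the slack variable**
>
> 1. Select the instance $x$ with the largest $\sigma_{C-1}(D)$.
> 2. Starting from $F=0$, repeat $F\leftarrow\Phi(F)$ for $\lceil\log_2(1/\delta)\rceil$ rounds.
>
> **Stage 2: Learn the matrix and the classifier**
>
> 3. Draw $\xi\sim N(0,I_d)$. Compute the eigenvectors of $\sum_a\xi_aM_a(F)$, each scaled to sum to one.
> 4. Let row $i$ of $\hat T$ be the eigenvector whose largest entry is its $i$-th.
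>
> **Output:** $\hat T$ and $\hat f=\arg\max_i(\hat T^{-\top}\hat p)_i$.

The algorithm uses $O(\kappa d^2)$ evaluations of $\hat p$ and $\operatorname{poly}(\kappa)\log(1/\delta)$ standard linear-algebra operations.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let the model be $\kappa$-regular and $\rho$-flat, with $\rho\le\kappa^{-c}$. Let $\hat p$ be any measurable map into the simplex with $\mathbb E\|\hat p(X)-p(X)\|\le\delta$, where $0<\delta\le\kappa^{-c}\rho^2$. Then, with probability at least $0.9$,*
$$\|\hat T-T\|\le\kappa^c\,\delta/\rho^2\qquad\text{and}\qquad\mathcal E(\hat f)\le\kappa^c\,\delta/\rho^2 .$$

The proof is in Appendix B. The estimate $\hat p$ may come from any learner, and it needs to be accurate only on average. If the data follow the model only approximately, the discrepancy is added to $\delta$.

### 3.4 Sample complexity

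Fix a class of models. Let $n_T(\varepsilon)$ be the least $n$ for which some estimator achieves $\|\hat T-T\|\le\varepsilon$ with probability at least $2/3$ under every model in the class. Define $n_f(\varepsilon)$ in the same way for the goal $\mathcal E(\hat f)\le\varepsilon$.

**Theorem 3.** *Let $C\ge3$, $d\ge C-1$, $\kappa\ge d+100C^2$, $w\ge C+6$, $L\ge1$ and $0<\varepsilon\le1/52$. Consider the $\kappa$-regular models in which $h$ is a ReLU network of width $w$ and depth $L$. For an absolute constant $c$, both $n=n_T(\varepsilon)$ and $n=n_f(\varepsilon)$ satisfy*
$$\frac{1}{11\,\varepsilon^2}\Big\lfloor\frac{w-C}{6}\Big\rfloor^{4L}\ \le\ n\ \le\ (\kappa wL)^c\,\frac{(w+1)^{4L}\log(1/\varepsilon)}{\varepsilon^2}.$$

The proof is in Appendix C. As $w,L\to\infty$ with $\kappa$ fixed, both sides are $w^{(4+o(1))L}/\varepsilon^2$, apart from the logarithm.

The exponential cost is due entirely to not knowing $T$. If $T$ is given, or is estimated from labels at anchor points, then $(\kappa wL)^{O(1)}\log(1/\varepsilon)/\varepsilon^2$ examples suffice by Lemma 4.

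The lower bound uses two models with a known instance distribution and $2$-Lipschitz logits. One of them has $T=I$. Below this sample size, one therefore cannot even tell whether the labels are noisy.

## 4 Comparison across Network Classes

**Perturbed and linear networks** The hard networks in Theorem 3 have exponentially many linear pieces along a line. Hanin and Rolnick [10] showed that networks with random biases do not. Their idea, combined with Theorem 2, gives part (a) below.

**Corollary 1.**

*(a) Fix the law of $X$ and the weights of a ReLU network. Let $\Lambda\ge1$ bound the Lipschitz constants of all pre-activations, for all biases. Draw the hidden biases independently with densities at most $K\ge1$. With probability at least $1-\beta$ over the biases, the following holds. If the model is $\kappa$-regular, then least squares followed by Algorithm 1 attains $\|\hat T-T\|\le\varepsilon$ and $\mathcal E(\hat f)\le\varepsilon$, with probability at least $2/3$, from $(\kappa wL\Lambda K/\beta)^{O(1)}\log(2/\varepsilon)/\varepsilon^2$ examples.*

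*(b) Fix $B>0$. Let $\|X\|\le1$ and $h_i(x)=v_i^\top x+b_i$ with $\|v_i\|,|b_i|\le B$. If the model is $\kappa$-regular, the same guarantees are attained in total time $\operatorname{poly}(\kappa,1/\varepsilon)$.*

The proof is in Appendix D. Part (b) avoids the search over transition matrices, exponential in the number of classes, that [24] identified as the drawback of cross-validation.

**Smooth activations** Theorem 1 applies to sigmoid networks, but they approximate logarithms far better than ReLU networks do. Softplus networks contain a logarithm.

**Theorem 4.** *Let $C,d,\kappa,L$ be as in Theorem 3, let $w\ge2C$, and let $0<\varepsilon\le1/12$. For $\kappa$-regular sigmoid or tanh networks of width $w$ and depth $L$,*
$$n_T(\varepsilon)\ge(3\varepsilon)^{-2^{L+1}}.$$
*For $\kappa$-regular softplus networks, $T$ is not identifiable and $n_T(\varepsilon)=\infty$.*

The proof is in Appendix E. Table 1 collects the results.

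**Table 1.** Learning $T$ without anchor points. Factors $\log(1/\varepsilon)$ are omitted.

| Logits | Identifiable | Number of examples |
|---|---|---|
| Linear, bounded weights | yes | polynomial, in polynomial time |
| ReLU, perturbed biases | yes | polynomial$/\varepsilon^2$ |
| ReLU, worst case | yes | $w^{(4+o(1))L}/\varepsilon^2$ |
| Sigmoid or tanh | yes | at least $(3\varepsilon)^{-2^{L+1}}$ |
| Softplus | no | infinite |

## 5 Conclusion

This paper answers the question of [24] within the model used there. Anchor points are dispensable for log-free networks. For ReLU networks, one ambiguous instance and its neighborhood can replace them, and the worst-case cost is $w^{(4+o(1))L}/\varepsilon^2$ examples.

Several limits remain. The upper bounds require at least three classes. The two sides of Theorem 3 have different constants in the base of the exponent. The lower bounds restrict the architecture and the Lipschitz constant, but not individual weights. Finally, local revision is efficient, but we do not claim that fitting a deep network to the noisy labels is.

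## A Proof of Theorem 1

We use Ax's theorem [2]: *if $f_1,\dots,f_r\in s\,\mathbb C[[s]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(s,f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r$ over $\mathbb C(s)$.*

**Restriction to a line** An analytic function on a connected open set is either identically zero or has a null zero set. By induction over the gates, almost every $x$ therefore has a ball around it on which every comparison has a fixed outcome and every gate of the four networks is analytic.

Let such an $x$ also be a density point of $E$ that satisfies the hypotheses. Then $T^\top g=T'^\top g'$ on the whole ball. Choose $v$ so that the numbers $\nabla h_i(x)v$ are distinct. Along $x+sv$, every gate is a power series in $s$.

**Independence of the exponentials** Let $u$ range over the arguments of all $\exp$ gates and over the logits $h_i,h'_i$. The series $u(s)-u(0)$ generate a free abelian group. Let $f_1,\dots,f_r$ be a basis, and put $\theta_k=e^{f_k}$. Every $e^u$ is a positive constant times a Laurent monomial in $\theta$. In particular,
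$$e^{h_i}=c_i\theta^{a_i},\qquad e^{h'_i}=c'_i\theta^{a'_i},\qquad a_i,a'_i\in\mathbb Z^r .$$
The $a_i$ are distinct, by the choice of $v$.

All other gates are algebraic operations. So every gate, and hence every $f_k$, is algebraic over $\mathbb C(s,\theta)$. By Ax's theorem, $\theta_1,\dots,\theta_r$ are algebraically independent over $\mathbb C(s)$. They remain so after adjoining the entries of $T$ and $T'$, which are algebraic over $\mathbb C(s)$.

Clear the softmax denominators in $T^\top g=T'^\top g'$. The resulting Laurent polynomial identity in $\theta$ must hold coefficient by coefficient. Setting $s=0$ in the coefficients gives, for indeterminates $z$,
$$T(x)^\top G(z)=T'(x)^\top G'(z),\qquad G_i=\frac{c_iz^{a_i}}{\sum_kc_kz^{a_k}},\qquad G'_i=\frac{c'_iz^{a'_i}}{\sum_kc'_kz^{a'_k}}.$$

**Counting monomials** The entries of the left side are linearly independent. Hence $T'(x)$ is invertible and the $a'_k$ are distinct. With $A=T(x)T'(x)^{-1}$ we have $G'=A^\top G$, that is,
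$$\sum_iA_{ik}c_iz^{a_i}=c'_kz^{a'_k}P(z)\quad\text{for every }k,\qquad P=\frac{\sum_ic_iz^{a_i}}{\sum_ic'_iz^{a'_i}}.$$
This shows that $P$ is a nonzero Laurent polynomial, and that its set $S$ of exponents satisfies
$$S+\{a'_1,\dots,a'_C\}\subseteq\{a_1,\dots,a_C\}.$$
Ordering $\mathbb Z^r$ lexicographically shows that the sumset has at least $|S|+C-1$ elements. Thus $|S|=1$, and each column of $A$ has exactly one nonzero entry. Since $A$ is invertible and $A\mathbf 1=\mathbf 1$, it is a permutation matrix. Take $\Pi=A^\top$ and evaluate at $z=\mathbf 1$. ∎

## B Proof of Theorem 2

Write $A\lesssim B$ for $A\le\kappa^{O(1)}B$, with an absolute exponent that does not depend on $c$. *Bounded* means of norm $\lesssim1$. Since $\kappa\ge\max(C,d)\ge3$, this notation absorbs constants and changes of norm.

Put $\eta=\delta/\rho^2$. We take $c$ large enough that $\rho$ and $\eta$ are smaller than each fixed negative power of $\kappa$ needed below. In this appendix, hatted quantities are computed from $\hat p$ and unhatted ones from $p$.

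Products and quotients of vectors are entrywise. At a point $x$, let $\langle y\rangle=\sum_ig_i(x)y_i$, and define
$$r_a=\frac{g(x+\rho e_a)}{g(x)},\qquad q_a=\frac{r_a-\mathbf 1}{\rho},\qquad Q=[q_1,\dots,q_d],\qquad F^*_{ab}=\langle q_aq_b\rangle .$$

**Lemma 1.** *If $x$ is flat and $D$ has rank $C-1$, then $\Phi(F^*)=F^*$ and $M_a(F^*)=T^\top\operatorname{diag}(q_a)T^{-\top}$.*

**Lemma 2.** *Suppose that $x$ is flat, $\|\nabla h(x)\|\le\kappa$, $\|\hat p-p\|\lesssim\delta$ on $x+U_\rho$, and $\sigma_{C-1}(\hat D)\ge1/(2\kappa^2)$. Then the matrix $F$ from Step 2 satisfies*
$$\|\hat M_a(F)-T^\top\operatorname{diag}(q_a)T^{-\top}\|\lesssim\eta ,$$
*and any two rows of $Q$ are at distance $\gtrsim1$.*

The lemmas are proved in Sections B.1 and B.2. We first deduce the theorem.

There are at most $5\kappa$ sampled instances, and $|U_\rho|\le2\kappa^2$. Each of the following events fails with probability at most $0.02$.

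1. Some sampled instance has $\sigma_{C-1}(\nabla g)\ge1/\kappa$. By (R3), the failure probability is at most $e^{-4}$.
2. All sampled instances are flat.
3. For all sampled $x$ and all $u\in U_\rho$, $\|\hat p(x+u)-p(x+u)\|\le1000\kappa^3\delta$. By Markov's inequality and (R1), each pair fails with probability at most $1/(1000\kappa^3)+2\kappa\rho$.

On these events, (R2) and Taylor's theorem give $\|\hat D-T^\top\nabla g\|\lesssim\rho+\eta$ at every sampled instance. At the instance in the first event, $\sigma_{C-1}(T^\top\nabla g)\ge\kappa^{-2}$. The selected instance therefore satisfies the hypotheses of Lemma 2.

By Gaussian anticoncentration and Markov's inequality, with probability at least $0.96$ the vector $\xi$ is bounded and the entries of $Q\xi$ are pairwise at distance $\gtrsim1$. Then
$$T^{-\top}\Big(\sum_a\xi_a\hat M_a(F)\Big)T^\top=\operatorname{diag}(Q\xi)+E,\qquad\|E\|\lesssim\eta .$$
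The Gershgorin discs of this real matrix are disjoint. Each therefore contains exactly one eigenvalue, which is real.

Let $z$ be a unit eigenvector for the $i$-th disc. The $k$-th coordinate of the eigenvalue equation gives $|z_k|\lesssim\eta$ for $k\ne i$. The corresponding vector in Step 3 is $T^\top z/(\mathbf 1^\top z)$, which is at distance $\lesssim\eta$ from row $i$ of $T$. By (R4), Step 4 places it correctly. Hence $\|\hat T-T\|\lesssim\eta$, and
$$\mathcal E(\hat f)\le2\,\mathbb E\|\hat T^{-\top}\hat p(X)-g(X)\|_\infty\lesssim\eta .$$
The total failure probability is at most $0.1$. ∎

### B.1 Proof of Lemma 1

Let $S=T^\top\operatorname{diag}(g(x))$. Then $S\mathbf 1=p_0$, $Sq_a=D_a$ and $\mathbf 1^\top Sy=\langle y\rangle$. So $S$ maps $V=\{y:\langle y\rangle=0\}$ bijectively onto $\mathbf 1^\perp$, and each $q_a$ lies in $V$.

By flatness, $g(x+\rho e_a+\rho e_b)/g(x)=r_ar_b/\langle r_ar_b\rangle$. Also $\langle r_ar_b\rangle=1+\rho^2F^*_{ab}$. Applying $S$ to $q_aq_b=(r_ar_b-r_a-r_b+\mathbf 1)/\rho^2$ gives
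$$S(q_aq_b)=D_{ab}+F^*_{ab}\,p_{ab}.\tag{1}$$
Thus the first factor in the definition of $M_a(F^*)$ equals $S\operatorname{diag}(q_a)S^{-1}[p_0,D]$. The matrix $[p_0,D]$ has rank $C$, so
$$M_a(F^*)=S\operatorname{diag}(q_a)S^{-1}=T^\top\operatorname{diag}(q_a)T^{-\top}.$$

For $y\in V$, define $n_y:V\to V$ by $n_yz=yz-\langle yz\rangle\mathbf 1$. In the decomposition $\mathbb R^C=\mathbb R\mathbf 1\oplus V$, multiplication by $y$ has the block form
$$\begin{pmatrix}0&\langle y\,\cdot\,\rangle\\ y&n_y\end{pmatrix}.$$
Taking traces of this matrix, and of a product of two such matrices, gives
$$\operatorname{tr}n_y=\mathbf 1^\top y,\qquad\operatorname{tr}(n_yn_z)=\mathbf 1^\top(yz)-2\langle yz\rangle.\tag{2}$$

Set $F=F^*$. By (1), $\gamma_{ab}=Sn_{q_a}q_b$, so $N_a=Sn_{q_a}S^{-1}DD^+$. Since $DD^+$ is the orthogonal projection onto $\mathbf 1^\perp$, equation (2) yields
$$\operatorname{tr}N_k=\mathbf 1^\top q_k,\qquad\operatorname{tr}(N_aN_b)=\mathbf 1^\top(q_aq_b)-2F^*_{ab}.$$
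Moreover, $\sum_k(D^+\gamma_{ab})_kq_k=S^{-1}\gamma_{ab}=q_aq_b-F^*_{ab}\mathbf 1$. Therefore
$$\sum_k(D^+\gamma_{ab})_k\operatorname{tr}N_k=\mathbf 1^\top(q_aq_b)-CF^*_{ab}.$$
Subtracting and dividing by $C-2$ gives $\Phi(F^*)=F^*$. ∎

### B.2 Proof of Lemma 2

**Conditioning** Every entry of $\log r_a$ has absolute value at most $2\kappa\rho$. Hence $Q$ and $F^*$ are bounded. So are $D$ and, by (1), $D_{ab}$. It follows that $\|p_{ab}-p_0\|\lesssim\rho$.

The quantities $p_0,p_{ab},D,D_{ab}$ differ from their hatted versions by $\lesssim\eta$, and $\|\hat p_{ab}-\hat p_0\|\lesssim\rho+\delta\lesssim\rho$. In particular, $\sigma_{C-1}(D)\ge1/(4\kappa^2)$.

Both $D$ and $\hat D$ have range $\mathbf 1^\perp$. The formula $D^+=D^\top(DD^\top+\mathbf 1\mathbf 1^\top/C)^{-1}$ then shows that $D^+$ and $\hat D^+$ are bounded and differ by $\lesssim\eta$. The same holds for $[p_0,D]^+$ and its hatted version, because $[p_0,D]$ has the bounded right inverse
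$$y\mapsto\big(\mathbf 1^\top y,\ D^+(y-(\mathbf 1^\top y)p_0)\big).$$

**Contraction** These estimates and Lemma 1 give $\|\hat\Phi(F^*)-F^*\|\lesssim\eta$.

Consider the ball of radius $\|F^*\|+1$ around $F^*$, which contains $0$. On this ball, the vectors $\hat\gamma_{ab}$ are bounded, with Lipschitz constant $\lesssim\rho$ in $F$. The map $\hat\Phi$ is quadratic in these vectors, with bounded coefficients. Its Lipschitz constant on the ball is thus $\lesssim\rho$, and so at most $1/2$.

Hence $\hat\Phi$ maps the ball into itself, and after $R$ rounds
$$\|F-F^*\|\le2^{-R}\|F^*\|+2\|\hat\Phi(F^*)-F^*\|.$$
For $R=\lceil\log_2(1/\delta)\rceil$, this is $\lesssim\eta$. Therefore $\|\hat M_a(F)-M_a(F^*)\|\lesssim\eta$, and Lemma 1 gives the first claim.

**Separation** Let $i\ne j$. Put $z=e_i-g_i(x)\mathbf 1\in V$ and $v=D^+Sz$. Then $v$ is bounded and $Qv=z$. So $(e_i-e_j)^\top Qv=1$, and rows $i$ and $j$ of $Q$ are at distance at least $1/\|v\|$. ∎

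## C Proof of Theorem 3

The upper bound needs two lemmas.

**Lemma 3.** *A $\kappa$-regular ReLU model of width $w$ and depth $L$ is $\rho$-flat whenever $\rho\le1/(1000\kappa^4(w+1)^L)$.*

**Lemma 4.** *For such a model and $n\ge2$, least squares gives a map $\hat p$ into the simplex such that, with probability at least $0.9$,*
$$\mathbb E_X\|\hat p(X)-p(X)\|^2\le(\kappa wL)^{O(1)}\frac{\log n}{n}.$$

The lower bound needs three more. For $0<t\le1/4$, let $T_t$ be the identity matrix with its second row replaced by $(t,1-t,0,\dots,0)$.

**Lemma 5.** *Let $m,L\ge1$ be integers and let $0<\tau\le1$. Some ReLU network of width $3m+1$ and depth $L$ computes a function $\phi_\tau:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$, has slopes in $[\tau/2,\tau]$ on $(0,1)$, and satisfies*
$$0\le1+\tau s-e^{\phi_\tau(s)}\le\frac{\tau^2}{4m^{2L}}\qquad(0\le s\le1).$$

**Lemma 6.** *Let $X$ be uniform on $[0,1]^d$ or on $[-1,1]\times[0,1]^{d-1}$, and let $T\in\{I,T_t\}$. On the support, let $h_j=x_{j-1}-1-\log C$ for $j\ge3$. Let $h_1,h_2$ be Lipschitz functions of $x_1$ with*
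$$e^{h_1},e^{h_2}\ge\tfrac14,\qquad e^{h_1}+e^{h_2}\le3,\qquad|\partial_1h_1|\le\tfrac12,\qquad|\partial_1h_2|\le1,$$
*and with $\partial_1(h_2-h_1)\ge1/4$ for $x_1>0$. Then, almost surely, $\|\nabla h\|\le2$, and $\sigma_{C-1}(\nabla g)\ge1/(88C^{3/2})$ when $X_1>0$. The model is $\kappa$-regular for $\kappa\ge d+100C^2$.*

**Lemma 7.** *Suppose two models share the law of $X$. Suppose their noisy posteriors are softmaxes of vectors that differ in only one coordinate, by at most $\Delta$. If $n\Delta^2\le1$, the laws of their $n$-samples are within total variation $1/4$.*

**Upper bound** Let $c_0$ be the constant of Theorem 2. Take $\rho=\kappa^{-O(1)}(w+1)^{-L}$ small enough for both Theorem 2 and Lemma 3, and take $\delta=\kappa^{-c_0}\rho^2\varepsilon$. By Lemma 4, accuracy $\delta$ is reached with
$$(\kappa wL)^{O(1)}\frac{\log(1/\delta)}{\delta^2}\le(\kappa wL)^{O(1)}\frac{(w+1)^{4L}\log(1/\varepsilon)}{\varepsilon^2}$$
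examples. Run Algorithm 1 on $\lceil4\kappa\rceil$ further instances. Both errors are at most $\varepsilon$ with probability at least $0.8$.

**Lower bound** Let $m=\lfloor(w-C)/6\rfloor$ and $t=13\varepsilon\le1/4$. Let $X$ be uniform on $[-1,1]\times[0,1]^{d-1}$, and take $h_3,\dots,h_C$ as in Lemma 6. Consider the two models
$$\text{(A)}\quad T=T_t,\qquad h_1=\log(1-t),\qquad h_2=\phi_1(x_1);$$
$$\text{(B)}\quad T=I,\qquad h_1=\phi_t(x_1),\qquad h_2=\phi_1(x_1)+\log(1-t).$$
Each needs width at most $2(3m+1)+C-2\le w$. Both are regular by Lemma 6.

Compare the unnormalized noisy posteriors $T^\top e^h$. They agree except in the first coordinate, which is $1-t+te^{\phi_1}$ in (A) and $e^{\phi_t}$ in (B). For $x_1\le0$, both equal $1$. For $x_1>0$, both are at least $1$, and by Lemma 5 both lie in
$$\Big[1+tx_1-\frac{t}{4m^{2L}},\ 1+tx_1\Big].$$
So Lemma 7 applies with $\Delta=t/(4m^{2L})$. If $n\le m^{4L}/(11\varepsilon^2)$, then $n\Delta^2\le1$. No test is then correct with probability $2/3$ under both models.

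An $\varepsilon$-accurate estimate of $T$ would give such a test, since $\|T_t-I\|>2\varepsilon$.

So would an $\varepsilon$-accurate classifier. On $\{x_1\le0\}$, which has probability $1/2$, the pair $(e^{h_1},e^{h_2})$ is $(1-t,1)$ in (A) and $(1,1-t)$ in (B). Every other $e^{h_j}$ is at most $1/3$, and the normalizer is at most $3$. Any prediction on this set therefore has regrets summing to at least $t/3$ over the two models. Hence $\mathcal E_A(f)+\mathcal E_B(f)\ge t/6>2\varepsilon$ for every $f$. ∎

### C.1 Proof of Lemma 3

Along a line, each hidden layer multiplies the number of linear pieces by at most $w+1$; this is the counting argument of [23]. Fix $u$, and let $\nu(x)$ be the number of breakpoints $s\le0$ of $s\mapsto h(x+su)$. This function is semialgebraic, hence measurable, and $0\le\nu\le(w+1)^L$.

If $h$ is differentiable at $x$ and $h(x+u)\neq h(x)+\nabla h(x)u$, then $\nu(x+u)-\nu(x)\ge1$. This difference is never negative. By (R1), the probability of the event is thus at most
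$$\mathbb E\,\nu(X+u)-\mathbb E\,\nu(X)\le(w+1)^L\kappa\|u\|.$$
A union bound over $U_\rho$ gives $4\kappa^3\rho(w+1)^L\le1/(250\kappa)$. ∎

### C.2 Proof of Lemma 4

We use three published results.

- Scalar ReLU networks with $W$ parameters and depth $L$ have pseudodimension $V=O(WL\log W)$ [4].
- A $[0,1]$-valued class of pseudodimension $V$ has $L^1$ covering numbers at scale $\alpha$ at most $e(V+1)(2e/\alpha)^V$ [13].
- Let the responses and the class $\mathcal F$ be $[0,1]$-valued, and let $\mathcal F$ contain the regression function $f^*$. Let $\hat f$ minimize the empirical squared loss to within $1/n$, and let $\mathcal N_1$ be the largest empirical $L^1$ covering number. Then, by [9, Theorem 11.4],
$$P\big(\|\hat f-f^*\|_{L^2}^2\ge s+2/n\big)\le14\,\mathcal N_1(s/80,\mathcal F)\,e^{-sn/5136}.$$

Let $\mathcal F$ consist of the functions $\sum_ia_i\operatorname{softmax}_i(h)$, with $a\in[0,1]^C$ and $h$ a network of the given size. It contains each $p_j$.

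Put $s_{ik}=1/(1+e^{h_k-h_i})$. As monotone transforms of scalar networks, these functions form classes of pseudodimension at most $V=(\kappa wL)^{O(1)}$. We have
$$\operatorname{softmax}_i(h)=\Big(1+\sum_{k\ne i}(s_{ik}^{-1}-1)\Big)^{-1}.$$
On $(0,1)^{C-1}$, the right side is at most each $s_{ik}$, so its partial derivatives lie in $[0,1]$. Covering each $s_{ik}$ and each $a_i$ gives $\log\mathcal N_1(\alpha,\mathcal F)=O(C^2V\log(C/\alpha))$.

Fit each indicator $1_{\{\bar Y=j\}}$ over $\mathcal F$, and take a union bound over $j$. Finally, project the fitted vector onto the simplex, which does not increase the error. ∎

### C.3 Proof of Lemma 5

Like Yarotsky's construction for the square [25], ours adds up the differences between successive interpolants. The logarithm lacks the reflection symmetry used there. We replace the sawtooth by three periodic functions on a geometric grid.

The level-$l$ grid on $(0,\infty)$ has nodes $(1+\tau)^{k/m^l}$, $k\in\mathbb Z$. Let $I_l$ be the piecewise-linear interpolant of $\log$ on this grid. Define
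$$\phi_\tau(s)=I_L(y),\qquad y=1+\tau\min(1,\max(0,s)).$$
The slope bounds follow from the mean value theorem. Consecutive level-$L$ nodes have ratio at most $1+\tau/m^L$, so $0\le\log y-I_L(y)\le\tau^2/(8m^{2L})$. Since $y\le2$, this gives the stated error bound.

It remains to build the network. For $j\in\mathbb Z/3$, let $\lambda_{l,j}$ be piecewise linear on the level-$l$ grid, with value $1$ at the nodes $k\equiv j$ and $0$ at the other nodes. Give the cell between nodes $k$ and $k+1$ the *type* $k\bmod3$. At relative position $r\in[0,1]$ in a cell of type $j$,
$$(\lambda_{l,j},\lambda_{l,j+1},\lambda_{l,j+2})=(1-r,\ r,\ 0).$$

Because the grid is geometric, the nodes of level $l+1$ have the same relative positions $0=r_0<\dots<r_m=1$ in every level-$l$ cell. Call a continuous function *periodic* if it depends only on the type and on $r$, and is affine between consecutive $r_i$. Each $\lambda_{l+1,j}$ is periodic. So is $I_{l+1}-I_l$, since $\log(ay)=\log a+\log y$.

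For $j\in\mathbb Z/3$ and $0\le i<m$, consider the ReLU unit
$$\psi_{j,i}=\max\big(0,\ (1-r_i)\lambda_{l,j+1}-r_i\lambda_{l,j}\big).$$
It equals $\max(0,r-r_i)$ on cells of type $j$. It equals $(1-r_i)(1-r)$ on cells of type $j+1$, and $0$ on cells of type $j+2$. Thus it is periodic. For $i\ge1$, its only kinks inside cells are at position $r_i$ in type $j$. For $i=0$, it equals $\lambda_{l,j+1}$.

From any periodic function, subtract multiples of the $\psi_{j,i}$ with $i\ge1$ to remove all kinks inside cells. The remainder is periodic and affine on cells, so it is a combination of the $\psi_{j,0}$. Hence these $3m$ units span all periodic functions.

One more unit carries $I_l$, which is nonnegative for $y\ge1$. So a layer of width $3m+1$ maps $(\lambda_l,I_l)$ to $(\lambda_{l+1},I_{l+1})$, with the linear read-out absorbed into the next layer. Finally, $(\lambda_1,I_1)$ is piecewise linear in $s$ with $m+1$ common breakpoints, and is constant for $s\le0$. The first layer computes it with $m+1$ units. ∎

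### C.4 Proof of Lemma 6

We have $\mathrm{TV}(X,X+u)\le\|u\|_1\le\sqrt d\,\|u\|$. Also $\|T^{-1}\|\le2$, and the diagonal margin is at least $1/2$. The columns of $\nabla h$ are orthogonal and have norm at most $2$. This gives (R1), (R2) and (R4).

Every $e^{h_i}$ is at least $1/(eC)$, and their sum is at most $4$. Hence $g_i\ge1/(11C)$.

Let $x_1>0$, and let $v$ be a unit vector supported on the first $C-1$ coordinates. Put $u=\nabla h\,v$ and $\omega=\max_iu_i-\min_iu_i$. Considering $u_2-u_1$ gives $|v_1|\le4\omega$. Considering $u_j-u_1$ then gives $|v_{j-1}|\le3\omega$ for $j\ge3$. So $\omega\ge1/(4\sqrt C)$.

The vector $\nabla g\,v$ has entries $g_i(u_i-g^\top u)$. Its norm is therefore at least $\omega/(22C)\ge1/(88C^{3/2})$. The min–max principle gives the bound on $\sigma_{C-1}$, and (R3) follows because $P(X_1>0)\ge1/2$. ∎

### C.5 Proof of Lemma 7

Fix $x$, and let $b$ be the difference in the exceptional coordinate. Let $Z$ indicate that the noisy label equals that coordinate under the first model. The Kullback–Leibler divergence between the two posteriors is $\log\mathbb Ee^{bZ}-b\,\mathbb EZ$. By Hoeffding's lemma, it is at most $\Delta^2/8$. The $n$-samples thus have divergence at most $1/8$, and Pinsker's inequality gives the claim. ∎

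## D Proof of Corollary 1

**Part (a)** Fix $x$. Conditionally on the biases in earlier layers, each pre-activation at $x$ lies in $[-2\Lambda\rho,2\Lambda\rho]$ with probability at most $4K\Lambda\rho$. If none does, $h$ is affine on the ball of radius $2\rho$ around $x$, so $x$ is flat.

The expected mass of non-flat points is therefore at most $4wLK\Lambda\rho$. Take
$$\rho=\min\Big(\kappa^{-c},\ \frac{\beta}{1000\,\kappa wLK\Lambda}\Big),$$
with $c$ from Theorem 2. By Markov's inequality, the model is $\rho$-flat with probability at least $1-\beta$. Apply Lemma 4 and Theorem 2 as in Appendix C.

**Part (b)** The model is $\rho$-flat for every $\rho$. By Theorem 2, it suffices to estimate $p$ to inverse-polynomial accuracy in polynomial time.

We use the kernel $1/(1-x^\top x'/2)$ of [22] on the unit ball. In its Hilbert space, $(v^\top x)^k$ has norm at most $(\sqrt2\|v\|)^k$. Hence $e^{v^\top x}$ has norm at most $e^{\sqrt2\|v\|}$.

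Put $Z=e^{-2B}C^{-1}\sum_ie^{h_i}$, which lies in $[e^{-4B},1]$. Then
$$p_j=\Big(e^{-2B}C^{-1}\sum_iT_{ij}e^{h_i}\Big)\sum_{k\ge0}(1-Z)^k .$$
Keeping $J=\lceil e^{4B}\log(1/\alpha)\rceil$ terms gives uniform error at most $\alpha$. The truncated sum is a combination of functions $e^{v^\top x}$ with $\|v\|\le JB$, whose coefficients have total absolute value at most $2^J$. Its norm is at most $R=2^Je^{\sqrt2JB}$, which is polynomial in $1/\alpha$ for fixed $B$.

Least squares over the ball of radius $R$ is a convex program. Since the kernel is at most $2$, the Rademacher bound for kernel classes [5] gives squared $L^2$ error at most $\alpha^2+O(R^2\sqrt{\log C/n})$ for all $j$, with probability at least $0.9$. Project the fit onto the simplex and extend it by a constant outside the unit ball. ∎

## E Proof of Theorem 4

Let $t=3\varepsilon$. Let $X$ be uniform on $[0,1]^d$, and take $h_3,\dots,h_C$ as in Lemma 6. For a function $y$ of $x_1$, consider the two models
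$$\text{(A)}\quad T=T_t,\qquad h_1=0,\qquad h_2=x_1-1;$$
$$\text{(B)}\quad T=I,\qquad h_1=y,\qquad h_2=x_1-1+\log(1-t).$$
Their transition matrices are more than $2\varepsilon$ apart. Their unnormalized noisy posteriors agree except in the first coordinate, whose logarithm is $y^*=\log(1+te^{x_1-1})$ in (A) and $y$ in (B).

**Softplus** Let $\operatorname{sp}(z)=\log(1+e^z)$. Then $y^*=\operatorname{sp}(x_1-1+\log t)$ and $z=\operatorname{sp}(z)-\operatorname{sp}(-z)$. With $y=y^*$, both models are therefore softplus networks of width $2C$ and any depth. They are regular by Lemma 6, and they generate the same noisy data.

**Sigmoid and tanh** Take $y=y_L$, where $y_k$ is Newton's iteration for the logarithm:
$$y_0=0,\qquad y_{k+1}=y_k-1+e^{-y_k}+te^{x_1-1-y_k}.$$
The errors $\zeta_k=y_k-y^*$ satisfy $\zeta_{k+1}=e^{-\zeta_k}-1+\zeta_k$, with $|\zeta_0|\le t$ and $|\partial_1\zeta_0|\le t$. Hence $0\le\zeta_{k+1}\le\zeta_k^2$ and $|\partial_1\zeta_{k+1}|\le|\partial_1\zeta_k|$. It follows that
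$$0\le\zeta_L\le t^{2^L},\qquad0\le y_L\le2t,\qquad|\partial_1y_L|\le2t .$$
Lemma 6 applies to both models. By Lemma 7, their $n$-samples are within total variation $1/4$ whenever $n\le t^{-2^{L+1}}$.

Each iteration is one layer with $C$ identity units, for $x_1,\dots,x_{C-1},y_k$, and two exponential units. Let $\varsigma$ be the sigmoid. As $\alpha\to0^+$,
$$\frac{4\varsigma(\alpha z)-2}{\alpha}\to z\qquad\text{and}\qquad\frac{\varsigma(z+\log\alpha)}{\alpha}\to e^z,$$
together with first derivatives, uniformly on compact sets. Replacing each unit in this way gives sigmoid networks of width $C+2\le w$ and depth $L$ that converge to the two models in $C^1$ on the cube.

The bounds in Lemma 6 are strictly stronger than (R2) and (R3) require. For small $\alpha$, both sigmoid models are therefore $\kappa$-regular, and their $n$-samples are at total variation distance less than $1/3$. No estimator is then $\varepsilon$-accurate with probability $2/3$ under both. The identity $\varsigma(z)=(1+\tanh(z/2))/2$ gives the same conclusion for tanh. ∎
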